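\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The cost of omitting the distance correction]{The Cost of Omitting the Distance Correction: Euclidean Embeddings of Sequences in the Felsenstein Zone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Allman, Rhodes and Sullivant showed that squared Euclidean distances between $k$-mer vectors can lead to the wrong tree, and derived a nonlinear correction. We ask whether a better choice of vectors can replace the correction. Under an indel-free time-reversible model with known rate matrix, we consider all maps from sequences of any length to $\RR^D$, followed by Neighbor Joining on squared distances. On Felsenstein's two-parameter family of 4-taxon trees, the curve bounding the zone of inconsistency for $1$-mers governs this entire class. Strictly outside the zone, the least possible error probability is $e^{-\Theta(D)}$. Strictly inside, it lies between $c/D$ and $C(\ln D)/D$, whereas a corrected distance has exponentially small error on both sides. Inside the zone, the expected distances of every nonconstant map favor the wrong tree. Nevertheless, we construct maps, of arbitrarily slowly growing dimension, for which the uncorrected method is consistent on all binary trees with positive edge lengths.
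\end{abstract}

\maketitle

\section{Introduction}

A quick way to obtain a phylogenetic tree is to summarize each sequence by a vector, and pass the squared Euclidean distances between these vectors to Neighbor Joining (NJ). The vector may list $k$-mer counts, for the whole sequence or for blocks of it. It may also be a random sketch, or the output of a neural network. Each sequence is processed just once, and geometry seems to present no obstacle, because every tree metric is the squared Euclidean distance of some point configuration \cite{dV,LR}.

For $k$-mer counts, however, Allman, Rhodes and Sullivant \cite{ARS} found that this procedure is statistically inconsistent. Working with the Jukes-Cantor model on a two-parameter family of 4-taxon trees, they determined for each $k$ the zone in which the expected distances support the wrong topology. For $k=1$ it is bounded by a circular arc. They restored consistency by applying a nonlinear function to each pairwise distance.

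This leaves open whether the fault lies with $k$-mers or with the absence of a correction. We therefore let the vector be an arbitrary function of the sequence, possibly designed with full knowledge of the model, and determine how well the uncorrected method can then do. Throughout, sites are i.i.d.\ under a stationary time-reversible model, with no indels.

Section \ref{sec:mean} shows that, at the level of expected distances, no choice of vectors improves on the $1$-mer zone. One might conclude that every uncorrected method is inconsistent, but this is false. In Section \ref{sec:construct} we build vectors for which uncorrected NJ is consistent on all binary trees. Their expected distances are misleading only because of rare events on which the error is very large.

The main result, Theorem \ref{thm:main} in Section \ref{sec:dim}, limits how rare failure can be. On each tree of the two-parameter family that is strictly inside the zone, every map into $\RR^D$ fails with probability at least $c/D$, however long the sequences are. No assumption of smoothness, boundedness or computability is placed on the map. The bound is attained up to a factor $\ln D$, while strictly outside the zone the optimal error is exponentially small. So to reach error probability $\varepsilon$ inside the zone, an uncorrected method needs at least $c/\varepsilon$ coordinates, where a corrected one needs only $O(\ln(1/\varepsilon))$. The proof of the $c/D$ bound occupies the Appendices.

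\subsection*{Comparison to Prior Work on Uncorrected Distances and Embeddings}

The family of trees we study goes back to Felsenstein \cite{Fel}. It is known that long branch attraction can occur when estimated distances converge to a concave function of the true ones \cite{SIR,MSH}. Those arguments, like the one in \cite{ARS}, concern limiting or expected distances. Theorem \ref{thm:consistent} shows that expected distances do not determine the behavior of a general map. The spectral expansion we use to compute them is standard, and was used in a similar way by O'Donnell, Wu and Zhou \cite{OWZ} to limit locality-sensitive hashing.

Fan, Legried and Roch \cite{FLR} proved that, for fixed $k$ and the two-state symmetric model, no method based on whole-sequence $k$-mer counts is consistent. They fix the summary and allow any inference rule, while we fix the rule and allow any summary. In particular, our bounds cover the block counts of \cite{DR,ARS}, which their theorem excludes.

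Learned embeddings of sequences are used in \cite{DEPP,RH}. The geometric results that motivate them, such as those of \cite{dV,LR}, place points with the whole distance matrix in hand. Our lower bound applies when each sequence is mapped separately, by a map chosen independently of the data being analyzed. We know of no earlier bound of this kind on the error probability in terms of dimension.

\section{Expected distances for arbitrary embeddings}\label{sec:mean}

Fix an irreducible time-reversible rate matrix $Q$ on $[L]=\{1,\dots,L\}$, $L\ge2$, with stationary distribution $\pi$. Sequences in $[L]^n$ evolve on a tree with positive edge lengths, with sites independent and at stationarity. Let $\lambda>0$ be the smallest nonzero eigenvalue of $-Q$, and let $\chi:[L]\to\RR$ be a corresponding eigenvector with $\sum_u\pi^u\chi(u)^2=1$. States $u,v$ at distance $t$ on the tree then satisfy $\EE[\chi(u)\chi(v)]=e^{-\lambda t}$. For the Jukes-Cantor model, $\lambda=4/3$.

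An \emph{embedding} is any function $\phi:[L]^n\to\RR^D$, injective or not. If $x_i$ is the sequence at leaf $i$, the \emph{uncorrected method} applies NJ to $d_{ij}=|\phi(x_i)-\phi(x_j)|^2$. On a 4-taxon tree with topology $12|34$, it succeeds when
\[
d_{12}+d_{34}<\min(d_{13}+d_{24},\ d_{14}+d_{23}),
\]
and otherwise we say it fails. (Breaking ties at random would change our lower bounds by at most a factor of 2.) Squared norms cancel from these comparisons. In particular,
\begin{equation}\label{eq:Delta}
d_{14}+d_{23}-d_{12}-d_{34}=2\Delta,\qquad
\Delta:=\ip{\phi(x_1)-\phi(x_3)}{\phi(x_2)-\phi(x_4)},
\end{equation}
so the method fails whenever $\Delta\le0$.

The generator of the process on $[L]^n$ is self-adjoint with respect to $\pi^{\otimes n}$. Its eigenvalues are $-\Lambda$, where $\Lambda=0$ for the constants and $\Lambda\ge\lambda$ otherwise. Let $w_\Lambda\ge0$ be the mean squared norm of the component of $\phi$ with eigenvalue $-\Lambda$. For sequences $x,y$ at distance $t$,
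\begin{equation}\label{eq:spectral}
\EE\ip{\phi(x)}{\phi(y)}=\sum_\Lambda w_\Lambda e^{-\Lambda t},
\qquad
\Var\phi:=\EE|\phi(x)-\EE\phi(x)|^2=\sum_{\Lambda\ge\lambda}w_\Lambda .
\end{equation}

\begin{thm}\label{thm:mean}
On a tree $12|34$ with leaf distances $t_{ij}$, put $\theta_{ij}=e^{-\lambda t_{ij}}$. Then $\EE\Delta<0$ for every nonconstant embedding if and only if $\theta_{14}+\theta_{23}>\theta_{12}+\theta_{34}$.
\end{thm}

\begin{proof}
Applying $\chi$ to the first site gives an embedding with $\EE\Delta=\theta_{12}+\theta_{34}-\theta_{14}-\theta_{23}$, so the condition is necessary.

Conversely, write $\theta_{14},\theta_{23}$ as $u_1\ge u_2$ and $\theta_{12},\theta_{34}$ as $v_1\ge v_2$. By hypothesis $u_1+u_2>v_1+v_2$, and the 4-point condition gives $u_1u_2<v_1v_2$. Hence $u_1-u_2>v_1-v_2$, and so $u_1>v_1$. It follows that $u_1^j+u_2^j>v_1^j+v_2^j$ for all real $j\ge1$. This is clear if $u_2\ge v_2$, and otherwise follows from convexity and $u_1-v_1>v_2-u_2$. Now take $j=\Lambda/\lambda$ in \eqref{eq:spectral}.
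\end{proof}

Let $T(a,b)$ be the tree $12|34$ whose edges to leaves $1$ and $4$ have length $b$, and whose other three edges have length $a$. With $\alpha=e^{-\lambda a}$ and $\beta=e^{-\lambda b}$,
\[
\theta_{12}=\theta_{34}=\alpha\beta,\quad \theta_{13}=\theta_{24}=\alpha^2\beta,\quad
\theta_{14}=\alpha\beta^2,\quad \theta_{23}=\alpha^3 .
\]
The condition of Theorem \ref{thm:mean} then defines the zone
\[
\mathcal Z=\{(a,b):\ \alpha^2+(1-\beta)^2>1\}.
\]
For the Jukes-Cantor model, its boundary is the $k=1$ circle of \cite[Section 3]{ARS}. It contains trees with arbitrarily short edges. In $\mathcal Z$ we have $\beta<2\beta-\beta^2<\alpha^2$, so $b>2a$.

The simulations in \cite{ARS} led its authors to suspect that several other $k$-mer distances are inconsistent. We can confirm this for their block versions. Let $u,v$ be the $k$-mer count vectors of corresponding blocks of length $n_0\ge k$, and let $\tilde u,\tilde v$ be the centered counts.

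\begin{cor}
Assume the Jukes-Cantor model on $T(a,b)$. Fix $k$ and $n_0$, and let the number of blocks tend to infinity.
\begin{enumerate}
\item Suppose one averages over blocks either $|u-v|^2$, or the angle between $u$ and $v$, or the MUSCLE distance $1-\sum_W\min(u^W,v^W)/(n_0-k+1)$. For all $(a,b)\in\mathcal Z$, NJ returns $14|23$ with probability tending to $1$.
\item Suppose $k\ge2$, and let $K_{ij}$ be the sum over blocks of one of the similarities
\[
\sum_Wu^Wv^W,\qquad \sum_W\tilde u^W\tilde v^W,\qquad
\sum_W\frac{\tilde u^W\tilde v^W}{\sqrt{(\tilde u^W)^2+(\tilde v^W)^2}},
\]
with $0/0=0$. For every $b$ and all sufficiently small $a$, NJ applied to the distances $|\ln(K_{ij}/\sqrt{K_{ii}K_{jj}})|$ returns $14|23$ with probability tending to $1$.
\end{enumerate}
\end{cor}

\begin{proof}
Up to a constant factor, each distance in (1) is the squared distance of a nonconstant embedding of blocks. For the angle, use the signs of inner products with a random direction. For the MUSCLE distance, use the indicators $\one\{u^W\ge j\}$. Hilbert-space values cause no difficulty, since the domain is finite. Theorem \ref{thm:mean} and \eqref{eq:spectral} show that $14|23$ has strictly the smallest expected sum, and the law of large numbers applies.

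The similarities in (2) are inner products of embeddings, the last because
\[
\frac{uv}{\sqrt{u^2+v^2}}=\frac1{\Gamma(1/2)}\int_0^\infty (ue^{-su^2})(ve^{-sv^2})\,s^{-1/2}\,ds .
\]
The distance thus converges to the nondecreasing function $F(t)=-\ln(K(t)/K(0))$, where $K(t)=\sum w_\Lambda e^{-\Lambda t}$. The count of the word ${\tt AA}\cdots{\tt A}$ has nonzero components for both $\Lambda=\lambda$ and $\Lambda=k\lambda$. So $w_\lambda,w_{k\lambda}>0$, in the last case by continuity as $s\to0$. The Cauchy-Schwarz inequality $K(b)^2\le K(0)K(2b)$ is therefore strict, giving $F(2b)<2F(b)$. Hence $F(3a)+F(a+2b)<2F(a+b)\le 2F(2a+b)$ for small $a$.
\end{proof}

\section{A consistent embedding with no correction}\label{sec:construct}

Equation \eqref{eq:spectral} forces the expected inner product to be a combination of powers of $e^{-\lambda t}$ with nonnegative coefficients. The typical inner product is under no such constraint.

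\begin{prop}\label{prop:poly}
Let $F(\theta)=\sum_{j=1}^Jf_j\theta^j$ have arbitrary real coefficients, let $\mathcal I\subset(0,\infty)$ be compact, and let $\delta>0$. There is $c>0$ with the following property. For every $m\ge1$, every power of two $M$, and all sufficiently large $n$, some embedding $\phi:[L]^n\to\RR^{JmM}$ satisfies
\[
\PP\left(|\ip{\phi(x)}{\phi(y)}-F(e^{-\lambda t})|>\delta\right)\le \frac2M+2e^{-cm}
\]
for sequences $x,y$ at any distance $t\in\mathcal I$.
\end{prop}

Signed coefficients are easy to obtain if $x$ and $y$ may be embedded by different maps, as in Valiant's polynomial embeddings \cite{Val}. To use a single map, we attach to each sequence a pseudorandom vertex of a simplex. This is akin to the classical device of making a dissimilarity Euclidean by adding a constant \cite{Lin}.

\begin{proof}
Choose $m$ disjoint blocks of $J$ sites. Let $u_j(x)\in\RR^m$ have as its $i$th coordinate $m^{-1/2}$ times the product of $\chi$ over the first $j$ sites of block $i$. Then $\sum_jf_j\ip{u_j(x)}{u_j(y)}$ is an average of $m$ bounded i.i.d.\ variables with mean $F(e^{-\lambda t})$. By Hoeffding's inequality, it is within $\delta$ of its mean except with probability $2e^{-cm}$.

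Choose $\log_2M$ further blocks of $w$ sites. The parities of the number of occurrences of the letter $1$ in these blocks define a label $\ell(x)\in[M]$. We have
\[
\PP(\ell(x)=\ell(y))=\left(\frac{1+\rho(t)^w}2\right)^{\log_2M},
\]
where $(1-\rho(t))/2$ is the probability that exactly one of $x,y$ has letter $1$ at a given site. Since $\sup_{\mathcal I}|\rho|<1$, this is at most $2/M$ for large $w$.

Let $s_\ell=\sqrt M\,\mathbf e_\ell-M^{-1/2}(1,\dots,1)\in\RR^M$, so that $\ip{s_\ell}{s_{\ell'}}=-1$ for $\ell\ne\ell'$. Define
\[
\phi(x)=\bigoplus_{f_j>0}\sqrt{f_j}\,u_j(x)\ \oplus\ \bigoplus_{f_j<0}\sqrt{-f_j}\;u_j(x)\otimes s_{\ell(x)},
\]
padded with zeros. If $\ell(x)\ne\ell(y)$, then $\ip{\phi(x)}{\phi(y)}=\sum_jf_j\ip{u_j(x)}{u_j(y)}$.
\end{proof}

\begin{thm}\label{thm:consistent}
For any sequence $D_n\to\infty$ there are embeddings $\phi_n:[L]^n\to\RR^{D_n}$, depending on $Q$ but not on the tree, for which the uncorrected method is statistically consistent on every binary tree with positive edge lengths.
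\end{thm}

\begin{proof}
At stage $s$, take $\mathcal I=[1/s,s]$ and $\delta=1/s$. The Weierstrass theorem applied to $(\ln\theta)/\theta$ gives a polynomial $F$ with $F(0)=0$ and $|F(e^{-\lambda t})+\lambda t|\le1/s$ on $\mathcal I$. Choose $m$ and $M$ so that the bound in Proposition \ref{prop:poly} is at most $1/s$. Let $s=s(n)\to\infty$ slowly enough that the embedding fits into $n$ sites and $D_n$ dimensions. Then for any two leaves,
\[
d_{ij}-\left(2\lambda t_{ij}+|\phi_n(x_i)|^2+|\phi_n(x_j)|^2\right)\longrightarrow0
\]
in probability. The expression in parentheses is a tree metric with the true topology: all edges are scaled by $2\lambda$, and pendant edges are then lengthened. By Atteson's theorem \cite{Att}, NJ recovers a binary tree when each distance is perturbed by less than half the shortest edge length.
\end{proof}

For every tree in $\mathcal Z$, these embeddings give the right answer with probability tending to 1, although by Theorem \ref{thm:mean} their expected distances give the wrong answer for all large $n$.

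\section{Error probability and dimension}\label{sec:dim}

Let $\mathcal E_D(a,b)$ be the infimum, over all lengths $n$ and all embeddings $\phi:[L]^n\to\RR^D$, of the probability that the uncorrected method fails on $T(a,b)$. The embedding may depend on $Q$, $a$ and $b$. Allowing it to be random, independently of the data, does not change the infimum.

\begin{thm}\label{thm:main}
There are constants $c,C>0$, depending only on $Q$, $a$ and $b$, such that the following hold for all $D\ge2$.
\begin{enumerate}
\item If $\alpha^2+(1-\beta)^2<1$, then $\ e^{-CD}\le\mathcal E_D(a,b)\le2e^{-cD}$.
\item If $\alpha^2+(1-\beta)^2>1$, then
\[
\frac cD\le\mathcal E_D(a,b)\le\frac{C\ln D}D .
\]
\end{enumerate}
\end{thm}

\begin{proof}
For the upper bound in (1), let $\phi$ list the values of $\chi$ at $D$ sites. Each of the two comparisons made by NJ is a sum of $D$ bounded i.i.d.\ variables with positive mean, so Hoeffding's inequality applies.

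For the lower bound in (1), the vectors $U=\phi(x_1)-\phi(x_3)$ and $V=\phi(x_4)-\phi(x_2)$ have the same law, which gives some closed orthant probability at least $2^{-D}$. Every site pattern has positive probability, so by Lemma \ref{lem:reverse} both vectors lie in that orthant with probability at least $e^{-CD}$. In that case $\Delta=-\ip UV\le0$.

For the upper bound in (2), take $F(\theta)=2\alpha\beta\theta-\theta^2$. Its unique maximum is at $\theta_{12}=\theta_{34}$, so $F(\theta_{12})+F(\theta_{34})$ strictly exceeds the corresponding sums for the other two splits. With $\delta$ small, Proposition \ref{prop:poly} gives failure probability at most $12/M+12e^{-cm}$ in dimension $2mM$. For large $D$, take $m=\lceil c^{-1}\ln D\rceil$ and let $M$ be the largest power of two not exceeding $D/(2m)$. Small $D$ are covered by increasing $C$.

The lower bound in (2) is proved in Appendix \ref{app:lower}.
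\end{proof}

The idea behind the last bound is as follows. Since $\EE\Delta<0$, a reliable embedding must confine large negative values of $\Delta$ to a rare event. In Section \ref{sec:construct} that event is a collision of labels. But $x_2$ and $x_3$ are i.i.d.\ given the sequence at the center of the tree, and i.i.d.\ vectors in $\RR^D$ cannot be made to collide much less often than $1/D$. Most of the work lies in making this precise with no control on the moments of $\phi$.

\begin{cor}
Fix $(a,b)\in\mathcal Z$. To achieve error probability $\varepsilon$, for small $\varepsilon$, the uncorrected method needs dimension at least $c/\varepsilon$ for every embedding and every sequence length. If a correction may be applied to each $d_{ij}$, dimension $O(\ln(1/\varepsilon))$ suffices.
\end{cor}

\begin{proof}
The first claim is Theorem \ref{thm:main}(2). For the second, let $\phi$ list $\chi$ at $D$ sites, so that $\EE d_{ij}=2D(1-\theta_{ij})$. By Hoeffding's inequality, all six corrected distances $-\lambda^{-1}\ln(1-d_{ij}/(2D))$ are defined and within $a/3$ of $t_{ij}$, except with probability $12e^{-cD}$.
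\end{proof}

\section{Conclusions}

The $1$-mer zone of \cite{ARS} is a feature of squared Euclidean distance itself. A suitable embedding can restore consistency there, but only with exponentially more coordinates than a corrected distance needs for the same reliability.

Several questions remain. We have not removed the factor $\ln D$ in Theorem \ref{thm:main}, or treated trees on the boundary curve. The $c/D$ bound uses the mirror symmetry of $T(a,b)$, although Theorem \ref{thm:mean} does not. Finally, our constructions read fixed positions of the sequences, so they are not proposed for data with indels. Their role is to show that the lower bound cannot be strengthened to inconsistency, or improved by more than a logarithm.

\appendix

\section{Two inequalities for Section \ref{sec:dim}}

The first inequality is a standard consequence of reverse hypercontractivity.

\begin{lem}\label{lem:reverse}
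Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d.\ pairs in a finite product set, with every pair of values having positive probability. There is a constant $C$, independent of $n$, such that all $[0,1]$-valued functions $F,G$ satisfy
\[
\EE[F(X)G(Y)]\ge\left(\EE F(X)\,\EE G(Y)\right)^C .
\]
\end{lem}

\begin{proof}
For some $\gamma\in(0,1)$, the law of a pair is $\gamma$ times the product of its marginals, plus $1-\gamma$ times another coupling of them. So $Y$ can be obtained from a sequence $Y^\circ$ of the same law, coupled to $X$, by resampling each coordinate independently with probability $\gamma$. Let $T$ be this resampling operator, and put $F^\circ=\EE[F(X)\mid Y^\circ]$.

By \cite[Corollary 1.11]{MOS}, $\|TG\|_q\ge\|G\|_p$ for positive $G$ whenever $q<p<1$ and $1-\gamma\le(1-p)/(1-q)$. Take $p=1-\sqrt{1-\gamma}$ and $q=p/(p-1)$. The reverse H\"older inequality gives
\[
\EE[F^\circ\, TG]\ge\|F^\circ\|_p\|TG\|_q\ge\|F^\circ\|_p\|G\|_p\ge(\EE F\,\EE G)^{1/p}.
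\]
Functions with zeros are handled by continuity.
\end{proof}

The second converts a one-sided bound on inner products, valid up to a small error, into a bound on all weighted means. It is where the dimension enters, through the trace argument behind the Welch bound \cite{Wel}. All probability spaces are finite. For $Y\in\RR^d$, write $N(Y)=\max(1,|Y|/\sqrt d)$.

\begin{lem}\label{lem:vectors}
Let $\omega,\omega'$ be conditionally i.i.d.\ given a common component $r$. Let $Y=Y(\omega)$ and $Y'=Y(\omega')$ lie in $\RR^d$. Suppose
\[
\ip Y{Y'}\le1+\epsilon\,N(Y)N(Y'),
\]
where $\epsilon=\epsilon(\omega,\omega')\ge0$ is symmetric and $\EE\epsilon\le\zeta^2$ for some $\zeta>0$. Then there is an event $G$, determined by $\omega$, with $\PP(G^c)\le3\zeta$, such that every $w=w(\omega)\ge0$ vanishing off $G$ satisfies
\begin{equation}\label{eq:weighted}
\big|\EE[wY\mid r]\big|^2\le\EE[w\mid r]^2+4\zeta\,\EE[w^2\mid r].
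\end{equation}
\end{lem}

\begin{proof}
Let $A=\{|Y|^2>4d\}$ and $\sigma=\PP(A\mid r)$. Put $\hat Y=Y/|Y|$ on $A$ and $\hat Y=0$ otherwise, and let $X=\ip{\hat Y}{\hat Y'}\in[-1,1]$. The matrix $\Sigma=\EE[\hat Y\hat Y^{\mathsf T}\mid r]$ has trace $\sigma$, so
\[
\EE[X\mid r]=\big|\EE[\hat Y\mid r]\big|^2\ge0,\qquad \EE[X^2\mid r]=\tr\Sigma^2\ge\sigma^2/d .
\]
Since the positive part satisfies $2X_+=X+|X|\ge X+X^2$, we get $\EE[X_+\mid r]\ge\sigma^2/(2d)$. On the other hand, $X\le1/(4d)+\epsilon/d$ when $\omega,\omega'\in A$, and $X=0$ otherwise. Hence $\sigma^2\le4\EE[\epsilon\mid r]$, and $\PP(A)\le2\zeta$.

Let $G=A^c\cap\{\EE[\epsilon\mid\omega]\le\zeta\}$. Markov's inequality gives $\PP(G^c)\le3\zeta$. When $\omega,\omega'\in G$ we have $\ip Y{Y'}\le1+4\epsilon$. Using $2ww'\le w^2+w'^2$ and symmetry,
\[
\big|\EE[wY\mid r]\big|^2=\EE[ww'\ip Y{Y'}\mid r]\le\EE[w\mid r]^2+4\EE[w^2\epsilon\mid r],
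\]
and \eqref{eq:weighted} follows.
\end{proof}

\section{Proof of the lower bound in Theorem \ref{thm:main}(2)}\label{app:lower}

Fix $(a,b)\in\mathcal Z$, and suppose that $\phi:[L]^n\to\RR^D$ satisfies
\begin{equation}\label{eq:hyp}
\PP(\Delta\le0)\le\xi/D .
\end{equation}
We derive a contradiction when $\xi>0$ is small enough in terms of $Q,a,b$. In this appendix, $o(1)$ denotes a quantity that tends to $0$ as $\xi\to0$, \emph{uniformly in $n$, $D$ and $\phi$}, and $\xi$ is always assumed sufficiently small. Hypothesis \eqref{eq:hyp} is unchanged if $\phi$ is translated or rescaled. We will show that any bound on the typical inner product of $\phi(x_1)$ and $\phi(x_2)$ can be halved by a translation, which forces $\phi$ to be constant with substantial probability.

\subsection*{Notation}
Let $r$ be the sequence at the midpoint of the internal edge. On the edge to leaf 1, let $y$ be the sequence at distance $a/2$ from the inner end, and $z$ the sequence at distance $3a/2$ from the leaf. Since $b>2a$, the path to leaf 1 meets $r,y,z,x_1$ in this order, and $y$ and $z$ are at positive distance $b-2a$. Define $y',z'$ in the same way on the edge to leaf 4. Then
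\[
\omega=(r,y,z,x_1,x_2),\qquad \omega'=(r,y',z',x_4,x_3)
\]
are conditionally i.i.d.\ given $r$. A prime will always denote the same function of $\omega'$ in place of $\omega$. With $p=\phi(x_1)$ and $q=\phi(x_2)$, equation \eqref{eq:Delta} becomes
\[
\Delta=\ip pq+\ip{p'}{q'}-\ip p{p'}-\ip q{q'} .
\]
Reversibility and the Markov property give four facts.
\begin{enumerate}
\item[(M1)] The pairs $(r,x_2)$, $(y,x_2)$ and $(z,x_1)$ have the same law, each being at distance $3a/2$.
\item[(M2)] Given $z$, the sequence $x_1$ is independent of all the others.
\item[(M3)] Given $y$, the sequence $z$ is independent of $(r,x_2)$.
\item[(M4)] The triples $(r,y,x_2)$ and $(y,r,x_2)$ have the same law.
\end{enumerate}

There is also a constant $\kappa>0$ such that every $\psi:[L]^n\to\RR^D$ satisfies
\begin{equation}\label{eq:gap}
2\,\EE\ip{\psi(y)}{\psi(z)}-\EE\ip{\psi(z)}{\psi(z')}-\EE|\psi(r)|^2\le-\kappa\Var\psi .
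\end{equation}
To see this, note that $z,z'$ are at distance $2b-2a$, and put $u=\beta/\alpha^2$ and $v=\beta^2/\alpha^2$. Membership in $\mathcal Z$ says that $2u=(1-\kappa)(1+v)$ for some $\kappa\in(0,1)$. By convexity, $2u^j\le(1-\kappa)(1+v^j)$ for all $j\ge1$, so $2u^j-v^j-1\le-\kappa$. Now apply \eqref{eq:spectral}.

\subsection*{Tame embeddings}
Call $\phi$ \emph{$(\tau,\eta)$-tame} if there is a $\{0,1\}$-valued function $g$ on pairs of sequences such that $\PP(g(r,x_2)=0)\le\eta$ and
\begin{equation}\label{eq:tame}
\EE[g(r,x_2)\ip vq^2\mid r]\le\tau|v|^2\quad\text{for all $r$ and all $v\in\RR^D$.}
\end{equation}
By (M1), the same bounds hold for $(y,x_2)$ and $(z,x_1)$. Summing over an orthonormal basis, and using Cauchy-Schwarz, we get respectively
\begin{equation}\label{eq:tame2}
\EE[g(r,x_2)|q|^2\mid r]\le\tau D,\qquad \big|\EE[Jq\mid r]\big|^2\le\tau\,\EE[J\mid r]
\end{equation}
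for every indicator $J\le g(r,x_2)$.

\begin{lem}\label{lem:transfer}
Suppose $Y$ and $G$ satisfy \eqref{eq:weighted}. Let $E\subseteq G$ be an event determined by $\omega$ on which the last $D$ coordinates of $Y$ equal $q/\sqrt\sigma$, for a constant $\sigma$. If $\delta\ge4\zeta$, then $g=\one\{\PP(E\mid r,x_2)\ge\delta\}$ satisfies \eqref{eq:tame} with $\tau=4\sigma$.
\end{lem}

\begin{proof}
Fix $r$ and a unit vector $v$, and take all expectations given $r$. Let $w_0=g\ip vq_+$ and $w=w_0\one_E/\PP(E\mid r,x_2)$, with $w=0$ where $g=0$. Then $\EE w=\EE w_0$, $\EE[wq]=\EE[w_0q]$, and $\EE w^2\le\EE w_0^2/\delta$. By \eqref{eq:weighted},
\[
(\EE w_0^2)^2=\ip v{\EE[w_0q]}^2\le\sigma(1+4\zeta/\delta)\,\EE w_0^2 .
\]
So $\EE w_0^2\le2\sigma$. Add the same bound for $-v$.
\end{proof}

\begin{prop}\label{prop:start}
If $\PP(\ip pq>\tau)\le1/10$ for some $\tau>0$, then $\phi$ is $(8\tau,1/4)$-tame.
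\end{prop}

\begin{proof}
Let $Y=(p,q)/\sqrt{2\tau}\in\RR^{2D}$ when $\ip pq\le\tau$, and $Y=0$ otherwise. If $\Delta>0$ then $\ip Y{Y'}\le1$, and in all cases $\ip Y{Y'}\le2D\,N(Y)N(Y')$. So Lemma \ref{lem:vectors} applies with $\epsilon=2D\,\one\{\Delta\le0\}$ and $\zeta=\sqrt{2\xi}$. The event $E=G\cap\{\ip pq\le\tau\}$ has $\PP(E^c)\le1/10+3\zeta\le1/8$. Apply Lemma \ref{lem:transfer} with $\sigma=2\tau$ and $\delta=1/2$. Markov's inequality gives $\PP(g=0)\le1/4$.
\end{proof}

The next step shrinks the exceptional probability from $1/4$ to $o(1)$. It is essential that the cost is a fixed constant factor.

\begin{prop}\label{prop:boost}
If $\phi$ is $(\tau,1/4)$-tame, then it is $(2304\,\tau,o(1))$-tame.
\end{prop}

\begin{proof}
Rescale so that $\tau=1$. Let $R$ be the set of values of $z$ for which $\PP(g(z,x_1)=1\mid z)\ge1/2$. By Markov's inequality, $\PP(z\in R)\ge1/2$. Given $z\in R$ and $g(z,x_1)=1$, the second moment of $\ip vp$ is at most $2|v|^2$ for every $v$. In particular, $\mu(z)=\EE[p\mid z,\ g(z,x_1)=1]$ has norm at most $\sqrt2$.

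\emph{Step 1: averaging out the long leaves.}
Condition on all the sequences except $x_1$ and $x_4$, and let $f$ be the conditional probability that $\Delta\le0$. Thus $\EE f\le\xi/D$. Suppose $z,z'\in R$, and let $\tilde\EE$ denote expectation conditioned further on $g(z,x_1)=g(z',x_4)=1$. Under this law $p$ and $p'$ are independent, and $\Delta\le0$ has probability at most $4f$.

Put $X=\Delta+\ip q{q'}=\ip pq+\ip{p'}{q'}-\ip p{p'}$. Since $\tilde\EE\ip p{p'}^2\le2\tilde\EE|p'|^2\le4D$,
\[
\tilde\EE X\le\ip{\mu(z)}q+\ip{\mu(z')}{q'}+2,\qquad
(\tilde\EE X^2)^{1/2}\le\sqrt2\,(|q|+|q'|)+2\sqrt D .
\]
Moreover,
\[
\tilde\EE\Delta\ge\tilde\EE[\Delta\one\{\Delta\le0\}]\ge-2\sqrt f\,(\tilde\EE X^2)^{1/2}-4f|q||q'| .
\]
As $\ip q{q'}=\tilde\EE X-\tilde\EE\Delta$, we conclude that for $z,z'\in R$,
\begin{equation}\label{eq:averaged}
\ip q{q'}\le\ip{\mu(z)}q+\ip{\mu(z')}{q'}+2+\epsilon\,N(q)N(q'),
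\end{equation}
where $\epsilon=10\sqrt{fD}+4fD$. This $\epsilon$ is symmetric, and $\EE\epsilon\le\zeta^2:=10\sqrt\xi+4\xi$.

\emph{Step 2: normalizing all scales at once.}
For $z\in R$, set
\[
h=\max(144,\ip{\mu(z)}q),\qquad Y=6q/h,
\]
and set $Y=0$ for $z\notin R$. We have $36(h+h'+2)/(hh')\le1$ and $(6/h)N(q)\le N(Y)$. So \eqref{eq:averaged} gives the hypothesis of Lemma \ref{lem:vectors}, with $d=D$. Let $G$ be the resulting event, and put $E=G\cap\{z\in R\}$.

Fix $r$ and a vector $v$ with $|v|\le\sqrt2$. Let $P$ be the conditional probability of $E\cap\{\ip vY>3\}$. Taking $w$ to be the indicator of this event in \eqref{eq:weighted} gives $9P^2\le2(P^2+4\zeta P)$. Hence
\begin{equation}\label{eq:direction}
\PP(E,\ \ip vq>h/2\mid r)\le2\zeta .
\end{equation}

\emph{Step 3: comparing scales at $r$ and $y$.}
Let $\delta=\sqrt\zeta$. Define a function on pairs of sequences by
\[
H(r,x_2)=\min\{t\ge144:\ \PP(E,\ h\le t\mid r,x_2)\ge\delta\},
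\]
with $\min\emptyset=\infty$. By minimality, $\PP(E,\ h<H(r,x_2))\le\delta$. Where $H$ is finite, the event $E\cap\{h\le H(r,x_2)\}$ has probability at least $\delta$ given $(r,x_2)$. So \eqref{eq:direction} implies
\[
\PP(\ip vq>H(r,x_2)/2\mid r)\le2\zeta/\delta=2\delta
\]
for every $r$ and every $|v|\le\sqrt2$. By (M1) this holds with $y$ in place of $r$, and by (M3) we may then take $v=\mu(z)$. Therefore, outside an event of probability $3\delta+3\zeta$, the condition $z\in R$ implies
\begin{equation}\label{eq:compare}
H(r,x_2)\le h\le\max\left(144,\ H(y,x_2)/2\right).
\end{equation}

Let $A$ be the event that $H(r,x_2)>144$ and $H(r,x_2)\ge H(y,x_2)$. Since $h$ is finite, \eqref{eq:compare} cannot hold on $A$. By (M3) and Lemma \ref{lem:reverse} applied to $(y,z)$,
\[
3\delta+3\zeta\ge\PP(A,\ z\in R)=\EE\big[\PP(A\mid y)\,\one\{z\in R\}\big]\ge(\PP(A)/2)^C .
\]
Thus $\PP(A)=o(1)$. By (M4), $\PP(H(r,x_2)>144)\le2\PP(A)=o(1)$.

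Finally, $Y=q/24$ on $E\cap\{h=144\}$. Apply Lemma \ref{lem:transfer} to this event, with $\sigma=576$ and $\delta=\sqrt\zeta\ge4\zeta$. It shows that $\one\{H=144\}$ satisfies \eqref{eq:tame} with constant $2304$.
\end{proof}

We now use the strict inequality defining $\mathcal Z$, in the form \eqref{eq:gap}.

\begin{prop}\label{prop:contract}
If $\phi$ is $(1,\eta)$-tame with $\eta=o(1)$, then some translate of $\phi$ satisfies $\PP(\ip pq>t)=o(1)$ for each fixed $t>0$.
\end{prop}

\begin{proof}
Write $g_r=g(r,x_2)$, $g_y=g(y,x_2)$, $g_z=g(z,x_1)$ and $I=g_rg_yg_z$, so that $\PP(I=0)\le3\eta$. Let $\psi(r)=\EE[g_rq\mid r]$. Then $|\psi|\le1$, and by (M1) also $\psi(y)=\EE[g_yq\mid y]$ and $\psi(z)=\EE[g_zp\mid z]$.

\emph{Step 1: failures contribute little.}
Each of the four inner products in $\Delta$, multiplied by $II'$, has second moment at most $D$. For example, by (M2), \eqref{eq:tame} and \eqref{eq:tame2},
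\[
\EE[g_zg_r\ip pq^2]\le\EE[g_r|q|^2]\le D .
\]
For $\ip p{p'}$ and $\ip q{q'}$, argue in the same way using the independence of $p,p'$ given $(z,z')$, and of $q,q'$ given $r$. Hence $\EE[II'\Delta^2]\le16D$. By \eqref{eq:hyp} and Cauchy-Schwarz,
\begin{equation}\label{eq:negative}
\EE[II'|\Delta|\one\{\Delta\le0\}]\le4\sqrt\xi .
\end{equation}

\emph{Step 2: the truncated mean.}
By (M2), $\EE[II'\ip pq]=\EE[I'g_rX]$, where $X=g_y\ip{\psi(z)}q$. By (M3), $\EE X=\EE\ip{\psi(z)}{\psi(y)}$ and $\EE X^2\le1$. Since $\PP(I'g_r=0)\le4\eta$,
\[
\big|\EE[II'\ip pq]-\EE\ip{\psi(y)}{\psi(z)}\big|\le2\sqrt\eta .
\]
The same holds for $\ip{p'}{q'}$. Integrating out $x_1$ and $x_4$ gives
\[
\big|\EE[II'\ip p{p'}]-\EE\ip{\psi(z)}{\psi(z')}\big|\le4\eta .
\]
Lastly, $\EE[II'\ip q{q'}]=\EE\big|\EE[Iq\mid r]\big|^2$. By \eqref{eq:tame2}, the vector $\EE[Iq\mid r]$ has norm at most 1 and is within $\PP(I=0\mid r)^{1/2}$ of $\psi(r)$. So
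\[
\big|\EE[II'\ip q{q'}]-\EE|\psi(r)|^2\big|\le2\sqrt{3\eta}.
\]
With \eqref{eq:gap}, these estimates give $\EE[II'\Delta]\le-\kappa\Var\psi+o(1)$. Comparing with \eqref{eq:negative},
\begin{equation}\label{eq:small}
\Var\psi=o(1),\qquad \EE[II'|\Delta|]=o(1).
\end{equation}

\emph{Step 3: translating.}
Replace $\phi$ by $\phi-\bar\psi$, where $\bar\psi=\EE\psi(r)$, and keep the same $g$. This does not change $\Delta$. Since $|\bar\psi|\le1$, the new embedding is $(4,\eta)$-tame. Its function $\psi$ is the old $\psi-\bar\psi$ plus $\bar\psi\,\PP(g_r=0\mid r)$. From now on $p,q,\psi$ refer to the new embedding, so that $\EE|\psi(r)|^2=o(1)$.

Let $\bar p=\EE[Ip\mid r]$ and $\bar q=\EE[Iq\mid r]$. Averaging over $\omega'$ gives
\begin{equation}\label{eq:half}
\EE[I\mid r]\,\ip pq=\EE[I'\Delta\mid\omega]-\EE[I\ip pq\mid r]+\ip p{\bar p}+\ip q{\bar q}.
\end{equation}
We claim that each term on the right, multiplied by $I$, has mean absolute value $o(1)$. For the first term this is \eqref{eq:small}. For the second, (M2), (M3) and tameness give the bound
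\[
\EE\big[g_y|\ip{\psi(z)}q|\big]\le2\,\EE|\psi(z)|=o(1).
\]
For the last two, tameness gives the bounds $2\EE|\bar p|$ and $2\EE|\bar q|$. Both are $o(1)$, because $\bar p=\EE[g_rg_y\psi(z)\mid r]$ and $|\bar q-\psi(r)|^2\le4\PP(I=0\mid r)$.

Thus $I\,\EE[I\mid r]\,|\ip pq|$ has mean $o(1)$. Since $I\,\EE[I\mid r]\ge1/2$ outside an event of probability $9\eta$, Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(2)]
Call $\tau>0$ \emph{admissible} if some translate of $\phi$ satisfies $\PP(\ip pq>\tau)\le1/10$. All large $\tau$ are admissible, since $\phi$ takes finitely many values.

If $\tau$ is admissible, Propositions \ref{prop:start} and \ref{prop:boost} show that a translate of $\phi$ is $(K\tau,o(1))$-tame, where $K=8\cdot2304$. Rescale it by $(K\tau)^{-1/2}$ and apply Proposition \ref{prop:contract} with $t=1/(2K)$. This gives a translate of $\phi$ with $\PP(\ip pq>\tau/2)=o(1)$. The estimate does not depend on $\tau$. So there is $\xi_0=\xi_0(Q,a,b)\in(0,1/3)$ such that, if \eqref{eq:hyp} holds with $\xi=\xi_0$, then $\tau/2$ is admissible whenever $\tau$ is.

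In that case arbitrarily small $\tau$ are admissible. For each of them, Proposition \ref{prop:start} and \eqref{eq:tame2} give a point $v\in\RR^D$ and an indicator $g$ with $\EE g\ge3/4$ and $\EE[g|\phi(x_2)-v|^2]\le8\tau D$. By Markov's inequality, $\phi(x_2)$ lies within $\sqrt{96\tau D}$ of $v$ with probability at least $2/3$. For small $\tau$, this ball contains only one of the finitely many values of $\phi$. As all leaves have the same marginal law, $\phi(x_1)=\phi(x_3)$ with probability at least $1/3$. By \eqref{eq:Delta}, $\PP(\Delta=0)\ge1/3$, contradicting \eqref{eq:hyp}.

Hence $\PP(\Delta\le0)>\xi_0/D$ for every $n$ and every $\phi:[L]^n\to\RR^D$.
\end{proof}

\end{document}
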